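# Coordinated Attacks on a Scalar LQG Plant with Perfect Observations: Quasi-Polynomially Many Thresholds and a Conditionally Tight Running Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Xiong and Zhu introduced a zero-sum LQG game in which an attacker both disturbs a plant and jams its measurements. When measurements are exact and the observation and jamming decisions are announced in turn, they solve the $N$-stage game with $O(N^2)$ values. We determine how far this can be improved for scalar plants with time-varying costs.

If either attack layer is removed, the equilibrium has at most two variance thresholds per stage and can be found with $O(N\log^2N)$ arithmetic operations. With both layers, the worst-case number of thresholds is $2^{\frac12\log^2(N/\log N)+O(\log N)}$, with logarithms to base two. The game can nevertheless be solved with $O(N^2\,2^{-\sqrt{2\log N}}\log N)$ arithmetic operations. This bound is optimal up to polylogarithmic factors, unless exhaustive search for the satisfiability of polynomial-size Boolean formulas can be beaten by every polynomial factor. Both lower bounds hold for one fixed plant, the controlled random walk.

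## I. Introduction

An adversary who has entered a cyber-physical system can act on the process and on the channel through which the process is monitored. These actions interact, because a measurement that helps the operator regulate the plant also helps the adversary steer it. Huang, Xiong and Zhu [1] modelled this as an LQG game and reduced it to a recursion on the estimation error covariance. Their backward enumeration uses exponentially many values for noisy measurements and $O(N^2)$ values for exact ones. We study the second case, for a scalar plant.

For a single decision maker, costly measurement is a classical subject [2], and scalar problems have simple solutions. Dance and Silander [3] proved that one variance threshold is optimal in a stationary discounted scalar model. The hardness results of [4], [5] concern selection among many sensors for a plant of growing dimension. With exact measurements and no jammer, scheduling is a least-weight subsequence problem. Such problems take near-linear time under a quadrangle inequality [6], while the conditional quadratic lower bound for low-rank weights [7] uses a rank that grows with $N$. One might therefore expect the scalar game to have few thresholds and a near-linear algorithm.

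We confirm this for each attack layer separately (Proposition 1). For the two layers together, with time-varying costs and decisions announced in turn, we prove the following.

1. The worst-case number of thresholds is $2^{\frac12\log^2(N/\log N)}$ up to a polynomial factor. For fixed $q\ge1$ it is $\Theta(N^q)$ if the advantage in physical control changes hands fewer than $2^q$ times (Theorem 1). These bounds are unconditional.
2. The arithmetic cost of backward enumeration can be divided by $2^{\sqrt{2\log N}}/\log N$ (Theorem 2).
3. Further savings by arbitrary powers of $\log N$ would give faster algorithms for formula satisfiability, and hence circuit lower bounds (Theorem 3 and Corollary 2).

To our knowledge, the $O(N^2)$ bound of [1] had been neither improved nor matched by a lower bound.

Several of our tools come from elsewhere. The closest combinatorial result is the $n^{\Theta(\log n)}$ complexity of parametric shortest paths, due to Gusfield [8] and Carstensen [9]; see [10] for planar graphs. Our upper bound adapts Gusfield's halving argument and leads to a recurrence of the type studied by Mahler [11]. The shortest-path examples have many vertices per layer, whereas our recursion carries a single number. To compute with it, we add an intermediate result, use it, and subtract it again, in the spirit of Ben-Or and Cleve [12]. The algorithm uses slab point location [13]. The use of formula satisfiability as a barrier to polylogarithmic savings is due to Abboud et al. [14].

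Section II states the model. Section III contains the results and proofs, and Section IV gives two small exact examples.

## II. Problem Formulation

We take the scalar, perfectly observed case of [1]. The plant is

$$x_{k+1}=ax_k+b^du^d_k+b^au^a_k+w_k,\qquad 0\le k<N,$$

with $a\neq0$. The superscripts $d$ and $a$ refer to the defender and the attacker. The initial state and the noises are independent centered Gaussians with variances $\Sigma_0$ and $\Sigma_s$.

***Information:*** At stage $k$ the defender announces a request $i^d_k\in\{0,1\}$. The attacker then announces a jamming decision $i^a_k\in\{0,1\}$. If $(i^d_k,i^a_k)=(1,0)$, both players learn $x_k$. Otherwise neither does. They then choose their controls. Past decisions, controls and delivered measurements are public.

***Objectives:*** The defender minimizes, and the attacker maximizes,

$$\mathbb E\Big[Q_Nx_N^2+\sum_{k<N}\big(Q_kx_k^2+R^d_k(u^d_k)^2-R^a_k(u^a_k)^2+i^d_kO^d_k-i^a_kO^a_k\big)\Big].$$

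Here $Q_k,O^d_k,O^a_k\ge0$ and $R^d_k,R^a_k>0$. As in [1], these coefficients may depend on $k$.

***Strategies:*** The solution concept is subgame perfect equilibrium. A player who is indifferent does not request or jam.

**Definition 1.** A *random-walk game* has $a=b^d=b^a=\Sigma_s=Q_N=1$, with $Q_k=0$ and $R^d_k=2$ for $k<N$.

In such a game, only the prices $R^a_k$, $O^d_k$ and $O^a_k$ vary with time. All our lower bounds use random-walk games.

## III. Theoretical Results

### A. Control Strategies

Put $\rho_k=(b^d)^2/R^d_k-(b^a)^2/R^a_k$, $L_N=Q_N$, and

$$\varphi_k=\frac{a^2L_{k+1}^2\rho_k}{1+\rho_kL_{k+1}},\qquad L_k=Q_k+a^2L_{k+1}-\varphi_k. \tag{1}$$

We assume throughout that $R^a_k>(b^a)^2L_{k+1}$. This gives $L_k\ge0$ and $1+\rho_kL_{k+1}>0$. Under this assumption, [1, Theorem 1] states that the equilibrium controls are linear in the state estimate. It also gives the resulting cost as $L_0\Sigma_0+\Sigma_s\sum_{k<N}L_{k+1}$ plus the *reduced cost*

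$$\sum_{k<N}\big(\varphi_kP_k+i^d_kO^d_k-i^a_kO^a_k\big), \tag{2}$$

where $P_k$ is the error variance after the announcements of stage $k$.

The weight $\varphi_k$ is a nonnegative multiple of $\rho_k$. Thus estimation error hurts whichever player can move the plant more cheaply.

**Definition 2.** A real sequence has at most $r$ *phases* if it splits into at most $r$ consecutive blocks, each entirely nonnegative or entirely nonpositive. The phases of a game are those of $(\varphi_k)$.

A game without physical attacks ($b^a=0$) has one phase. With physical attacks, any weights can occur up to scale.

**Lemma 1.** *Let $\hat\varphi_k\in\mathbb R$ and $\hat O^d_k,\hat O^a_k\ge0$ be given. Let $\varepsilon>0$ satisfy $\varepsilon\sum_k|\hat\varphi_k|\le1/8$. Then some random-walk game with $3/2<R^a_k<3$ satisfies the standing assumption and has $(\varphi_k,O^d_k,O^a_k)=\varepsilon(\hat\varphi_k,\hat O^d_k,\hat O^a_k)$.*

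*Proof.* Define $L_k=1-\varepsilon\sum_{j\ge k}\hat\varphi_j\in[7/8,9/8]$ and

$$\rho_k=\frac1{L_k}-\frac1{L_{k+1}}=\frac{\varepsilon\hat\varphi_k}{L_kL_{k+1}}.$$

Then $|\rho_k|\le8/49<1/6$. Hence $R^a_k=(1/2-\rho_k)^{-1}$ lies in $(3/2,3)$ and exceeds $L_{k+1}$. Since $1+\rho_kL_{k+1}=L_{k+1}/L_k$, the equations (1) hold with $\varphi_k=\varepsilon\hat\varphi_k$. ∎

Scaling (2) changes no decision. We therefore specify random-walk games by unscaled *data* $(\varphi_k,O^d_k,O^a_k)$, and state reduced values in the same units. Integer data of $b$ bits give rational prices of $O(b+\log N)$ bits.

### B. The Observation and the Jamming Strategies

Let $Z(P)=a^2P+\Sigma_s$. Let $W_k(z)$ be the reduced value from stage $k$ on, when the variance before the announcements is $z$. Thus $W_N=0$. Put

$$U_k(z)=\varphi_kz+W_{k+1}(Z(z)),\qquad c_k=W_{k+1}(Z(0))+O^d_k,\qquad \Delta_k=\max\{O^a_k-O^d_k,0\}.$$

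Making no request costs $U_k(z)$. A delivered request costs $c_k$, and a jammed one costs $U_k(z)+O^d_k-O^a_k$. The recursion of [1, Theorem 2] is therefore $W_k=g_{c_k,\Delta_k}(U_k)$, where $g$ is the *dead zone*

$$g_{c,\Delta}(y)=\min\{y,\max\{y-\Delta,c\}\}=\begin{cases}y,&y\le c,\\ c,&c<y\le c+\Delta,\\ y-\Delta,&y>c+\Delta.\end{cases}$$

If $\Delta_k>0$, the three branches give the outcomes $(0,0)$, $(1,0)$ and $(1,1)$. We call them *idle*, *delivered* and *jammed*. If $\Delta_k=0$, the outcome is idle.

We give the variance $z$ at stage $k$ the *label* $\xi=Z^{-k}(z)$, where $Z^k$ denotes the $k$-th iterate. The label starts at $\Sigma_0$ and is constant between deliveries. A delivery at stage $k$ resets it to $\xi_k=Z^{-k}(0)$. With $Y_k(\xi)=W_k(Z^k(\xi))$ and $\ell_k(\xi)=\varphi_kZ^k(\xi)$, we obtain

$$Y_N=0,\qquad Y_k(\xi)=g_{c_k,\Delta_k}\big(Y_{k+1}(\xi)+\ell_k(\xi)\big),\qquad c_k=Y_{k+1}(\xi_k)+O^d_k. \tag{3}$$

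This defines $Y_k$ on all of $\mathbb R$. The function $\ell_k$ is affine, has slope $a^{2k}\varphi_k$, and vanishes at $\xi_k$.

**Definition 3.** A function has at most $t$ *thresholds* if its domain splits into at most $t+1$ intervals on each of which it is constant. Single points count as intervals. The thresholds of stage $k$ are those of its equilibrium outcome as a function of $z\ge0$.

**Definition 4.** A *program* acts on a real register $y$ and has a read-only input $\xi$. Its instructions are *shears* $y\leftarrow y+\alpha\xi+\beta$ and dead zones $y\leftarrow g_{c,\Delta}(y)$ with $\Delta\ge0$. Its *length* is its number of dead zones, and its phases are those of its slopes $\alpha$. Its output is written $\Pi_\xi(y)$. A *test* is a predicate of $\xi$ of the form $\Pi_\xi(y_0)\le v$, with constants $y_0,v$.

The *adjoint* $\Pi^\sharp$ runs through $\Pi$ in reverse order. It replaces a shear by $v\leftarrow v-\alpha\xi-\beta$, and a dead zone by the two-branch instruction $v\leftarrow v+\Delta\mathbf 1[c\le v]$. The equivalence

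$$\Pi_\xi(y)\le v\iff y\le\Pi^\sharp_\xi(v) \tag{4}$$

holds for each single instruction, and hence for every program.

Let $t(n,r)$ be the largest number of thresholds of a test with length at most $n$ and at most $r$ phases. We allow $r=\infty$. Put

$$p(n,r)=1+2\sum_{j=0}^{n-1}t(j,r),\qquad p(n)=p(n,\infty).$$

**Lemma 2.**

*(a) Run a program of length at most $n$ with at most $r$ phases, or its adjoint, from a constant. Then the $\xi$-axis splits into at most $p(n,r)$ intervals on each of which all branches are fixed and the output is affine.*

*(b) For $n\ge1$ and integers $q\ge0$, we have $t(n,2^q)\le(12n)^q$.*

*(c) For $n\ge2$, we have $\log p(n)\le\frac12\log^2(n/\log n)+O(\log n)$.*

*Proof.* (a) In a forward run, the branch at the $j$-th dead zone is decided by two tests of length $j-1$. In an adjoint run from $v$, the branch at the $j$-th dead zone encountered is decided by $c\le(\Pi')^\sharp_\xi(v)$, where $\Pi'$ is a suffix of length $j-1$. By (4), this is the test $\Pi'_\xi(c)\le v$. Adding the numbers of thresholds of these tests proves (a).

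(b) Cut $\Pi$ into a prefix $\Pi'$ and a suffix $\Pi''$. By (4), its test is equivalent to

$$\Pi'_\xi(y_0)\le(\Pi'')^\sharp_\xi(v).$$

Suppose each side has at most $p$ affine pieces. The common refinement has fewer than $2p$ intervals, and the predicate changes at most once inside each. So the test has fewer than $4p$ thresholds. Halving either the phases or the length gives

$$t(n,2r)\le4p(n,r),\qquad t(n,\infty)\le4p(\lceil n/2\rceil). \tag{5}$$

With one phase the output is monotone in $\xi$, so $t(n,1)\le1$. By induction,

$$t(n,2^{q+1})\le4\big(1+2n(12n)^q\big)\le(12n)^{q+1}.$$

(c) We have $p(1)\le3$. For $n\ge2$, (5) gives $p(n)\le p(n-1)+8p(\lfloor n/2\rfloor)$. The function

$$E(u)=\sum_{j\ge0}\frac{(8u)^j}{j!\,2^{j(j-1)/2}}$$

is increasing and convex for $u\ge0$, with $E(0)=1$ and $E'(u)=8E(u/2)$. Induction gives $p(n)\le3E(n-1)$, because

$$p(n)\le3E(n-2)+24E(\lfloor n/2\rfloor-1)\le3E(n-2)+3E'(n-2)\le3E(n-1).$$

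Put $\lambda=\log n$ and $A=\log(n/\lambda)+7/2$. The $j$-th term of $E(n)$ equals $(\lambda^j/j!)\,2^{jA-j^2/2}$. Hence $E(n)\le e^\lambda2^{A^2/2}$, which proves (c). ∎

We now construct programs that match these bounds. Fix an integer $K\ge2$ and let $X=\{1,\dots,K\}$.

**Definition 5.** A function $f:X\to\mathbb Z$ has *adders* of length $n$ and scale $\gamma\ge1$ if the following holds for all integers $S\ge1$ and $|\omega|\le S$. Some program of length at most $n$ maps $y$ to $y+\omega f(\xi)$ whenever $\xi\in X$ and $|y|\le S$. Its parameters are integers of absolute value at most $\gamma S$.

**Lemma 3.** *Suppose $f:X\to\{0,\dots,K\}$ has adders of length $n$ and scale $\gamma$. Let $\lambda\in\{0,1\}$, $|\mu|\le K$ and $1\le\theta_1<\dots<\theta_J\le K$ be integers. Then*

$$\tilde f=\lambda f+\mu\sum_{j=1}^J\mathbf 1[f\ge\theta_j]$$

*has adders of length $2n+J$ and scale $6K^2\gamma$.*

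*Proof.* Assume first that $\omega\mu\le0$. Put $\Delta=-\omega\mu$ and $M=2S+\Delta\le2SK$. The program has three steps.

1. Add $Mf$.
2. For $j=J,\dots,1$, apply the dead zone of width $\Delta$ and level $e_j=M(\theta_j-1)+S$.
3. Add $(\omega\lambda-M)f$.

If $f<\theta_j$, then $y+Mf\le e_j$. Dead zones never raise the register, so the one at level $e_j$ has no effect.

If $f\ge\theta_j$, then $y+Mf\ge M\theta_j-S=e_j+\Delta$. The dead zones applied earlier have levels at least $e_j+M$, and $g_{c,\Delta}(y)\ge\min\{y,c\}$. So the register is still at least $e_j+\Delta$, and the dead zone at level $e_j$ subtracts exactly $\Delta$.

After step 2, the register therefore equals $y+Mf+\omega\mu\sum_j\mathbf 1[f\ge\theta_j]$. This lies in $[-S,S+MK]$. Step 3 turns it into $y+\omega\tilde f$. Both adders for $f$ can be called with the bound $3SK^2$ in place of $S$, so all parameters are at most $3K^2\gamma S$ in absolute value.

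If $\omega\mu>0$, take the program $\Pi$ for $-\omega$ and use its reflection $y\mapsto-\Pi_\xi(-y)$. This is a program of the same length, because

$$-g_{c,\Delta}(-y)=g_{-c-\Delta,\Delta}(y)+\Delta.$$

Reflection at most doubles the bound on the parameters. ∎

**Corollary 1.** *Let $K=hB_1\cdots B_q$, with positive integer factors. Then $f_h(\xi)=(\xi-1)\bmod h$ has adders of length $\sum_{i=1}^q2^{q-i}(B_i-1)$ and scale $(6K^2)^q$. They contain at most $2^q$ shears of nonzero slope. If $\omega>0$, the first of these slopes is positive.*

*Proof.* One shear adds any multiple of $f_K=\xi-1$. Put $H_i=K/(B_1\cdots B_i)$, and apply Lemma 3 for $i=1,\dots,q$ to

$$f_{H_i}=f_{H_{i-1}}-H_i\sum_{j=1}^{B_i-1}\mathbf 1[f_{H_{i-1}}\ge jH_i].$$

Each application at most doubles the number of nonzero slopes. Here $\mu<0$, so a positive $\omega$ needs no reflection, and its first call again has a positive multiplier. ∎

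In a game, the levels $c_k$ are not free: (3) ties them to the value function through nonnegative prices. One extra stage removes this restriction.

**Lemma 4.** *Let $F_0=0$ and*

$$F_j(\xi)=g_{e_j,\delta_j}\big(F_{j-1}(\xi)+\alpha_j\xi+\beta_j\big),\qquad 1\le j\le n,$$

*with integer parameters bounded in absolute value by $S\ge1$. There are an integer $\kappa$ and a random-walk game of horizon $n+1$ with $\varphi_n>0$, $\varphi_{n-j}=\alpha_j$ and $\Delta_{n-j}=\delta_j$, such that for all $z\in X$,*

$$W_0(z)=\kappa+F_n(z),\qquad U_0(z)-c_0=F_{n-1}(z)+\alpha_nz+\beta_n-e_n.$$

*The data and $\kappa$ are integers of magnitude polynomial in $n,K,S$. They can be computed with $O(n)$ arithmetic operations.*

*Proof.* Here $\xi_k=-k$ and $\ell_k(\xi)=\varphi_k(\xi+k)$. Put $M=S(n+1)^2$ and

$$G_j(\xi)=M(\xi-1)+\sum_{i\le j}(\alpha_i\xi+\beta_i).$$

For $-n\le\xi\le0$ and $1\le j\le n$,

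$$G_j(\xi)\le-M+n(n+1)S\le-S\le e_j. \tag{6}$$

At the last stage take $\varphi_n=M$, $O^d_n=M(n+1)$ and $O^a_n=O^d_n+MK$. At stage $k=n-j$ take

$$\varphi_k=\alpha_j,\qquad O^d_k=e_j-G_j(-k),\qquad O^a_k=O^d_k+\delta_j.$$

These prices are nonnegative by (6), and prefix sums compute them in $O(n)$ operations.

Let $\kappa_0=M(n+1)$ and $\kappa_j=\kappa_{j-1}+\alpha_j(n-j)-\beta_j$. We claim that

$$Y_{n-j}=\kappa_j+F_j\ \text{ on }X,\qquad Y_{n-j}=\kappa_j+G_j\ \text{ on }[-n,0].$$

For $j=0$, this follows from $Y_n(\xi)=g_{\kappa_0,MK}(\kappa_0+M(\xi-1))$.

Assume the claim for $j-1$, and put $k=n-j$. Then $Y_{k+1}+\ell_k$ equals $\kappa_j+F_{j-1}+\alpha_j\xi+\beta_j$ on $X$, and $\kappa_j+G_j$ on $[-n,0]$. Since $\ell_k(-k)=0$,

$$c_k=\kappa_j+G_j(-k)+O^d_k=\kappa_j+e_j.$$

On $X$, the dead zone of stage $k$ therefore returns $\kappa_j+F_j$. On $[-n,0]$ it has no effect, by (6). This proves the claim, and the lemma follows with $\kappa=\kappa_n$. ∎

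Any program that ends in a dead zone takes the form required by Lemma 4 after merging consecutive shears and inserting zero shears. Neither operation increases the number of phases.

**Theorem 1.** *Let $\tau(N)$ be the largest number of thresholds of a stage, over all games of Section II with horizon $N$. Let $\tau_r(N)$ be the same maximum over games with at most $r$ phases. For integers $q\ge1$ and $N\ge2^q$,*

$$3\lfloor N/2^q\rfloor^q-1\le\tau_{2^q}(N)\le2(12N)^q.$$

*Moreover,*

$$\log\tau(N)=\tfrac12\log^2(N/\log N)+O(\log N).$$

*Both lower bounds hold at stage $0$ of a random-walk game, under any tie-breaking rule.*

*Proof.* By (3), the outcome of a stage is decided by two tests of length at most $N-1$. These have no more phases than the game. The upper bounds follow from Lemma 2 and $2t(N-1,\infty)\le p(N)$.

For the lower bounds, choose positive integers $B_i$ with

$$\sum_{i=1}^q2^{q-i}(B_i-1)\le N-2, \tag{7}$$

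and put $K=3B_1\cdots B_q$. Starting from $y=0$, add $2f_3$ by Corollary 1 and then apply $g_{1,2}$. Pad the beginning with dead zones of width zero to reach length $N-1$. Lemma 4 gives a game of horizon $N$. It has at most $2^q$ phases, because its last weight and the first nonzero slope of the program are both positive.

In this game $\Delta_0=2$, and

$$U_0(z)-c_0=2f_3(z)-1\in\{-1,1,3\}\qquad(z\in X).$$

As $\Sigma_0$ runs through $1,\dots,K$, the outcome at stage $0$ cycles through idle, delivered and jammed. All the relevant inequalities are strict. So there are at least $K-1$ thresholds.

The choice $B_i=\lfloor N/2^q\rfloor$ satisfies (7) and gives the first lower bound. For the second, let $N$ be large, and put

$$\Lambda=\log(N/\log N),\qquad q=\lfloor\Lambda\rfloor,\qquad B_i=\Big\lceil\frac{N-2}{q\,2^{q-i}}\Big\rceil.$$

Then (7) holds. Since $(N-2)/q\ge2^{\Lambda-1}$,

$$\log K\ge q(\Lambda-1)-q^2/2\ge\Lambda^2/2-\Lambda-1/2.\qquad∎$$

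**Remark 1.** The equilibrium in [1, Theorem 2] compares the value of a measurement, $U_k(z)-U_k(0)$, with two prices. Theorem 1 shows that this rule cannot in general be rewritten with polynomially many thresholds on the variance itself.

### C. Computation

To *solve* a game means to compute its value and its sequence of equilibrium outcomes for a given $\Sigma_0$. Operations are arithmetic operations and comparisons. Only the labels in $\Xi=\{\Sigma_0,\xi_0,\dots,\xi_{N-1}\}$ can occur. Backward enumeration applies (3) to every reachable label at every stage, using $\Theta(N^2)$ operations.

#### 1) A Single Attack Layer

**Proposition 1.** *Suppose that the game has one phase, or that jamming is unavailable ($O^a_k=\infty$ for all $k$). Then each stage has at most two thresholds, and the game can be solved with $O(N\log^2N)$ operations.*

*Proof.* With one phase, $Y_{k+1}+\ell_k$ is monotone, so each of the two tests changes at most once. Without jamming, $g(y)=\min\{y,c\}$, so $Y_{k+1}+\ell_k$ is concave. The set on which it exceeds $c_k$ is then an interval.

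Sort the distinct labels in $\Xi$ and store their values in a segment tree. Maps $y\mapsto\lambda y+\alpha\xi+\beta$ with $\lambda\in\{0,1\}$ are closed under composition. With lazy updates, applying such a map to an interval or reading one value costs $O(\log N)$.

At stage $k$, read $Y_{k+1}(\xi_k)$ to obtain $c_k$, and add $\ell_k$ to all entries. In the concave case, locate a maximum by binary search on consecutive differences. The table then consists of at most two monotone parts. Binary search finds the three branches in each part, and a constant number of interval updates applies the dead zone. This costs $O(\log^2N)$ per stage. The stored branch intervals give the equilibrium outcomes in a forward pass. ∎

#### 2) Block Enumeration

**Theorem 2.** *Every game of Section II can be solved with*

$$O\big(N^2\,2^{-\sqrt{2\log N}}\log N\big)$$

*operations. For a random-walk game whose data and $\Sigma_0$ are $b$-bit integers, all numbers used are ratios of $O(b+\log N)$-bit integers.*

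*Proof.* The weights $\varphi_k$, the labels $\xi_k$ and the functions $\ell_k$ take $O(N)$ operations. Divide the stages into blocks of $B$, one possibly shorter, and process the blocks backward. For the block $k,\dots,k+B-1$, assume that $Y_{k+B}$ is known on $\Xi$.

*Step 1: find the levels.* Run (3) through the block on the labels $\xi_k,\dots,\xi_{k+B-1}$ only. This gives all its levels $c_j$ in $O(B^2)$ operations. The block is now a known program $\Pi$, and $Y_k(\xi)=\Pi_\xi(Y_{k+B}(\xi))$.

*Step 2: tabulate $\Pi$.* By (4), the branches taken on input $(\xi,y)$ are decided by $2B$ comparisons $y\le\sigma_i(\xi)$. Each $\sigma_i$ is the adjoint of a prefix of $\Pi$, run from $c_j$ or $c_j+\Delta_j$.

Compute $\sigma_i$ by running that adjoint on a list of intervals, splitting an interval whenever a branch changes inside it. Different intervals in the list have different branch patterns. By Lemma 2(a), the list never has more than $p(B)$ entries.

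Overlay the $2B$ lists and split again at all crossings. This gives $O(B^3p(B))$ intervals, on each of which the $\sigma_i$ are affine and have a fixed order. Above each interval, their graphs cut out at most $2B+1$ cells. All branches are fixed on a cell, so $\Pi_\xi(y)$ is affine there, with coefficients computable in $O(B)$ operations. The whole step costs $B^{O(1)}p(B)$.

*Step 3: update the table.* For each $\xi\in\Xi$, locate the cell containing $(\xi,Y_{k+B}(\xi))$ by two binary searches, and evaluate $\Pi$.

By Lemma 2(c), there is an integer constant $C$ such that steps 1 and 2 cost at most $2^{(\log B+C)^2/2}$. For large $N$ choose

$$B=2^{\lfloor\sqrt{2\log N}\rfloor-C}.$$

Then these two steps cost at most $N$, and step 3 costs $O(N\log N)$. There are $\lceil N/B\rceil$ blocks, which gives the stated bound for the value.

Keep the tables at the block boundaries. Any $Y_{j+1}(\xi)$ with $\xi\in\Xi$ can then be recovered in $O(B)$ operations. So all equilibrium outcomes take a further $O(NB)$ operations, which is within the bound.

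In an integer random-walk game, all labels and levels are integers, and $|Y_k(\xi)|\le\sum_j(|\ell_j(\xi)|+\Delta_j)$. Every affine coefficient above is thus a sum of $O(B)$ integers of $O(b+\log N)$ bits. Every interval endpoint is a ratio of two such sums. ∎

#### 3) A Matching Reduction

**Theorem 3.** *Fix $s\ge1$. Given a Boolean formula $\Psi$ with $\nu$ variables and size at most $\nu^s$, one can deterministically construct, in time $2^{\nu/2+o(\nu)}$, an integer $\kappa$ and a random-walk game with $\Sigma_0=1$ such that:*

1. *$\Psi$ is satisfiable if and only if $W_0(1)<\kappa$;*
2. *the horizon satisfies $N\ge2^{\nu/2}$ and $N^2\,2^{-\sqrt{2\log N}}\le2^\nu\nu^{O(1)}$;*
3. *the data are integers of $O(\log^{3/2}N)$ bits.*

*The implied constants depend only on $s$.*

*Proof.* We may assume that $\nu$ is large. By Spira's balancing theorem [15], $\Psi$ can be rewritten in polynomial time as a formula of depth $D=O(\log\nu)$, with binary AND and OR gates and with literals or constants at the leaves.

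Let $m$ be the least integer with $2m-\lceil\sqrt{2m}\rceil\ge\nu$. Put $q=\lceil\sqrt{2m}\rceil$ and $K=2^m$. Then $\nu/2\le m\le\nu/2+O(\sqrt\nu)$, and

$$\nu\le2m-q\le\nu+1. \tag{8}$$

The binary digits of $\xi-1$, for $\xi\in X$, assign the first $m$ variables. We write $\eta$ for an assignment of the other $\nu-m$.

*Reading a variable.* Since $1+\dots+q\ge m$, every power of two up to $K$ is a product $B_1\cdots B_q$ with $B_j\le2^j$. By Corollary 1, each $f_{2^{i+1}}$ with $0\le i<m$ has adders of length $q2^q$. Digit $i$ of $\xi-1$ equals $\mathbf 1[f_{2^{i+1}}\ge2^i]$. By Lemma 3, it has adders of length $3q2^q$. For a negated digit, use the multiplier $-\omega$ and then add the constant $\omega$. A constant leaf needs only one shear.

*Evaluating the formula.* A gate with inputs $f,f'$ has output $\mathbf 1[f+f'\ge\theta]$, where $\theta\in\{1,2\}$. An adder for $f+f'$ runs the two adders in succession, the second with bound $2S$. By Lemma 3, a gate therefore raises the length from $n$ to at most $4n+1$, and multiplies the scale by at most $12K^2$. Hence, for each $\eta$, the function $\xi\mapsto\Psi(\xi,\eta)$ has adders of length $2^q\nu^{O(1)}$ and scale $(12K^2)^{D+q+1}$.

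*Running through $\eta$.* Start from $y=0$ and apply these adders for all $\eta$, with $\omega=-1$ and $S=K$. This bound is valid because $2^{\nu-m}\le K$. The register ends at

$$F(\xi)=-\#\{\eta:\Psi(\xi,\eta)=1\}\in[-K,0].$$

By (8), the total length is $2^{\nu-m+q}\nu^{O(1)}\le K\nu^{O(1)}$. The recursion has depth at most $D+q+1$, and the number of shears and the time to write the program are also at most $K\nu^{O(1)}$. Append a dead zone of width zero and apply Lemma 4. This gives a game with reduced value $\kappa+F(z)$ at each initial variance $z\in X$.

*Letting the defender choose $\xi$.* Put $K-1$ new stages in front of this game, each with $\varphi_k=0$, $O^d_k=0$ and $O^a_k=K$. In the combined game, $W_{K-1}=\kappa+F$ on $X$. We claim that for $0\le k\le K-1$ and $z\in\{1,\dots,k+1\}$,

$$W_k(z)=\kappa+\min\big(\{F(z+K-1-k)\}\cup\{F(j):1\le j\le K-1-k\}\big).$$

This holds for $k=K-1$. If it holds for $k+1$, then $W_{k+1}(z+1)$ and $c_k=W_{k+1}(1)$ differ by at most $K=\Delta_k$. So $W_k(z)$ is their minimum, which gives the claim for $k$. In particular,

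$$W_0(1)=\kappa+\min_{\xi\in X}F(\xi),$$

and property 1 follows.

Finally, $K\le N\le K\nu^{O(1)}$. By (8),

$$N^2\,2^{-\sqrt{2\log N}}\le2^{2m-\sqrt{2m}}\nu^{O(1)}\le2^{\nu+2}\nu^{O(1)}.$$

The data have $O((D+q)m)=O(m^{3/2})$ bits. The construction takes time $K\nu^{O(1)}=2^{\nu/2+o(\nu)}$. ∎

**Corollary 2.** *Consider deterministic algorithms that compute the value of random-walk games with $\Sigma_0=1$ and integer data of at most $\log^2N$ bits. Suppose that for every $C$ there is one with running time*

$$O\big(N^2\,2^{-\sqrt{2\log N}}/\log^CN\big).$$

*Then, for all $s$ and $C$, satisfiability of formulas with $\nu$ variables and size $\nu^s$ can be decided deterministically in time $O(2^\nu/\nu^C)$. Consequently, $\mathrm{NTIME}[2^{O(n)}]$ does not have nonuniform $\mathrm{NC}^1$ circuits.*

*Proof.* The first conclusion follows from Theorem 3, since $\log N=\Theta(\nu)$. That it implies the second is a theorem of Williams [16], in the form used for [14, Corollary 2]. ∎

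**Remark 2.** On these instances, Theorem 2 takes time $N^2\,2^{-\sqrt{2\log N}}\log^{O(1)}N$. The two bounds therefore agree up to polylogarithmic factors, including the constant $\sqrt2$ in the exponent. In both, it arises because a block of about $2^{\sqrt{2\log N}}$ stages is needed, and suffices, to create $N$ thresholds.

**Remark 3.** Suppose instead that the attacker announces first, as in [1, Corollary 1]. Then

$$W_k=\max\{U_k-O^a_k,\min\{U_k,c_k\}\}=g_{c_k,O^a_k}(U_k),$$

and the third branch gives the outcome $(0,1)$. All the results hold for this order too, with $\Delta_k=O^a_k$.

## IV. Numerical Study

Both examples are random-walk games, evaluated exactly from (3). Their constants are smaller than those of the general construction.

First take $N=2$, with data $(\varphi_0,O^d_0,O^a_0)=(-4,3,5)$ and $(\varphi_1,O^d_1,O^a_1)=(6,24,30)$. Lemma 1 with $\varepsilon=1/80$ gives $R^a_0=2886/1603$ and $R^a_1=74/31$. The attacker has the cheaper control at stage $0$, and the defender has it at stage $1$. The value of the first measurement is

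$$U_0(z)-U_0(0)=\begin{cases}2z,&0\le z\le3,\\18-4z,&3\le z\le4,\\2z-6,&z\ge4.\end{cases}$$

This crosses the prices $3$ and $5$ at six thresholds: $1.5$, $2.5$, $3.25$, $3.75$, $4.5$ and $5.5$. The defender obtains a measurement when $\Sigma_0=2$, but does not request one when $\Sigma_0=4$.

The second example shows how stages are reused. It has $N=6$ and the following data.

| $k$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $\varphi_k$ | 1 | −2 | 0 | −10 | 12 | 12 |
| $O^d_k$ | 7.5 | 12 | 44 | 62 | 180 | 72 |
| $O^a_k$ | 9 | 18 | 46 | 64 | 192 | 204 |

The levels $c_1,\dots,c_5$ are $76,94,98,192,72$, and $Y_5=72$ on $\{1,\dots,12\}$. The recursion continues as follows.

| $\xi$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $Y_4$ | 132 | 144 | 156 | 168 | 180 | 192 | 192 | 204 | 216 | 228 | 240 | 252 |
| $Y_3$ | 92 | 94 | 96 | 98 | 98 | 100 | 92 | 94 | 96 | 98 | 98 | 100 |
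| $Y_2$ | 92 | 94 | 94 | 96 | 96 | 98 | 92 | 94 | 94 | 96 | 96 | 98 |
| $Y_1$ | 82 | 82 | 80 | 80 | 78 | 78 | 76 | 76 | 74 | 74 | 72 | 72 |
| $U_0-U_0(0)$ | 7 | 8 | 7 | 8 | 7 | 8 | 7 | 8 | 7 | 8 | 7 | 8 |

Stage $4$ and the shear of stage $3$ align the two halves of the table. The next two dead zones act on both halves at once, and stage $1$ undoes the alignment. For $\Sigma_0\in\{1,\dots,12\}$, the defender observes at stage $0$ exactly when $\Sigma_0$ is even.

## V. Conclusions

For a scalar plant with exact measurements, sequential announcements and time-varying costs, either attack layer alone gives at most two thresholds per stage and a near-linear algorithm. Together they can give quasi-polynomially many thresholds, and we have determined the worst case up to a polynomial factor. Quadratic backward enumeration can be improved by a factor of about $2^{\sqrt{2\log N}}$. Subject to the hardness of formula satisfiability, only polylogarithmic improvements remain.

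The examples need a time-varying physical advantage, since constant $R^d_k$ and $R^a_k$ give a single phase. The faster algorithm is proved only for scalar plants. Whether a comparable saving exists in fixed higher dimension, or for simultaneous announcements with mixed strategies, is left open.
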